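# CONVERGENCE OF ADAPTIVE CHAINS BY COUNTING MASS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We give a short proof of the main theorem in Holden's *Adaptive chains*. The theorem bounds the total variation error of a chain that learns from its history, assuming an invariance condition and a Doeblin condition for the transition kernels averaged over the history. We dominate the error by one positive measure and compute its total mass. This gives all three inequalities of the theorem with the original constants, and requires neither a coupling nor a contraction estimate. The same calculation bounds the relative supremum norm, provided the minorising measures are chosen appropriately and the initial error and the perturbations are finite in that norm.

**MATHEMATICS SUBJECT CLASSIFICATION** 65C05, 60J05

**KEY WORDS** Adaptive chains, Doeblin condition, residual kernel, total variation, perturbation bounds.

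## 1. INTRODUCTION

A sampler that tunes its transitions on earlier states loses the Markov property, and usually also the invariance of its target. Holden (1998, Theorem 1) bounded the resulting error in terms of the Doeblin constants, the effect of adaptation in each step, and the movement of the target. Later work includes Roberts and Rosenthal (2007), who use coupling and diminishing adaptation, and Laitinen and Vihola (2024), who present a martingale approach to ergodic averages. Holden et al. (2009) treat independent proposals, where invariance is retained. These papers work under other assumptions and do not state Holden's bound.

The shortest routes to the bound that we know of rest on contraction, as in Dobrushin (1956). Holden splits off the minorising part of the kernel, normalises the remainder, and uses that a Markov kernel does not increase total variation. He derives two recursive norm inequalities, solves each, and combines them. Alternatively one may follow the perturbation theory of Mitrophanov (2005) and Rudolf and Schweizer (2018, Theorem 3.1). There the error is telescoped, and a contraction estimate is applied to each term.

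In this paper the remainder is left unnormalised and is used inside the telescoping sum. It is a positive kernel, and it multiplies the mass of every measure by exactly the same factor. The sum is therefore dominated by a positive measure whose mass is the desired bound. Thus a single identity and a mass count replace the contraction estimate and the two norm recursions. The only fact from measure theory needed beyond integration is the Jordan decomposition.

The ingredients are classical. Removing a common component of the transition probabilities goes back to Doeblin (1938), and without perturbations our calculation is a form of his argument. Unnormalised residual kernels are central in Nummelin (1984) and in the stability theory of Kartashov (1996). See Golomozyĭ (2014) for stability of inhomogeneous chains under minorisation, proved by coupling. The telescoping is that of Rudolf and Schweizer (2018, equation (3.3)). Our contribution is to arrange these ideas so that an already short proof becomes one calculation. That proof is at the start of Section 6.

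We work with measures, so point masses need no separate treatment. For a finite signed measure $m$, let $\|m\|=\sup_C|m(C)|$, and let $m^+\ge m$ be its positive part. Passing to complements shows that

$$\|m\|=\sup_C m(C)=m^+(\Omega)\qquad\text{when } m(\Omega)=0. \tag{1}$$

For probability measures $q$ and $\rho$, the relative supremum norm $\|q\|_{\rho,\infty}$ is the least $R\in[0,\infty]$ with $-R\rho\le q-\rho\le R\rho$. It is infinite if no finite $R$ will do.

## 2. AN INTRODUCTORY EXAMPLE

Let $\pi_1,\pi_2,\dots$ be probability measures. In iteration $i$, draw the new state from $\pi_i$ with probability $a_i$, and otherwise stay put. The law $q_i$ of the chain satisfies

$$q_{i+1}-\pi_{i+1}=(1-a_i)(q_i-\pi_i)+(\pi_i-\pi_{i+1}).$$

Each movement of the target creates an error, and a fraction $1-a_k$ of that error survives each later iteration $k$.

In a general chain the surviving error is also moved around the state space. This does not affect its mass, so the same bookkeeping applies.

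## 3. DEFINITION OF THE CHAINS

Let $\Omega$ be a Borel subset of $\mathbb R^n$ or a countable set. A kernel $s$ acts on measures by $(sm)(C)=\int s(C,x)\,m(dx)$. The chain is generated as follows.

1. Draw $x_1$ from $p_1$.
2. For $i\ge1$, draw $x_{i+1}$ from $r_i(\cdot,x_i,h_i)$, where $h_i=(x_1,\dots,x_{t(i)})$ is the history in use.

An adaptive chain has $t(i)=i-1$. A regenerate chain uses the history up to its latest regeneration. Averaging over the history, with and without conditioning on the present state, gives the Markov kernels

$$s_i(C,x)=E[\,r_i(C,x,h_i)\mid x_i=x\,],\qquad \hat r_i(C,x)=E[\,r_i(C,x,h_i)\,].$$

A version of the conditional law of $h_i$ is fixed for every $x$. The law $p_i$ of $x_i$ then satisfies $p_{i+1}=s_ip_i$.

Let $\pi_i$ be the target in iteration $i$. Following Holden, define a comparison sequence by $\phi_1=\pi_1$ and $\phi_{i+1}=s_i\phi_i$.

## 4. ASSUMPTIONS AND RESULTS

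Assume the invariance condition

$$\hat r_i\pi_i=\pi_i\qquad\text{for all } i\ge1, \tag{2}$$

and put

$$b_i=\|(s_i-\hat r_i)\pi_i\|=\|s_i\pi_i-\pi_i\|,\qquad c_i=\|\pi_{i+1}-\pi_i\|.$$

Assume also that there are constants $a_i\in[0,1]$ and probability measures $\nu_i$ such that

$$s_i(C,x)\ge a_i\nu_i(C)\qquad\text{for all } C,\ x \text{ and } i\ge 1. \tag{3}$$

Holden's strong Doeblin condition is the case $\nu_i=\phi_i$. He assumes a similar condition for $\hat r_i$, which is not needed. Empty products equal one.

**THEOREM 1** Assume (2) and (3), and let $\pi$ be any probability measure. Then for $i\ge1$

$$\|p_{i+1}-\phi_{i+1}\|\le\prod_{k=1}^i(1-a_k), \tag{4}$$

$$\|\phi_{i+1}-\pi_{i+1}\|\le\sum_{j=1}^i(b_j+c_j)\prod_{k=j+1}^i(1-a_k), \tag{5}$$

$$\|p_{i+1}-\pi\|\le\|\pi_{i+1}-\pi\|+\prod_{k=1}^i(1-a_k)+\sum_{j=1}^i(b_j+c_j)\prod_{k=j+1}^i(1-a_k). \tag{6}$$

Suppose further that $a_j\ge a>0$ for all $j$. If $b_j+c_j\to0$, then $\|\phi_i-\pi_i\|\to0$. If $b_j+c_j\le d^j$ for all $j$, where $0<d<1$, then $\|\phi_{i+1}-\pi_{i+1}\|\le i\max\{d,1-a\}^i$, and

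$$\|\phi_{i+1}-\pi_{i+1}\|\le\frac{d(1-a)^i}{1-a-d}\qquad\text{when } d<1-a. \tag{7}$$

Inequalities (4)–(6) are (14)–(16) in Holden (1998). The restriction $d<1-a$ is left implicit there. It cannot be dropped, since the right side of (7) is undefined for $d=1-a$ and negative for $0<1-a<d$. For regenerate chains Holden's statement stipulates $\phi_i=\pi_i$, in which case (4) bounds the distance to the target directly. The proof below does not distinguish between the two kinds of chain.

Both (4) and (5) can be equalities. In the example of Section 2, take $\Omega=\{0,1\}$, $\nu_i=\pi_i$ and $x_1=0$, and let $\pi_i(\{1\})$ decrease from $\pi_1(\{1\})=1$.

The method also handles the relative supremum norm, which Holden treats by a separate calculation. Put $b_i^S=\|s_i\pi_i\|_{\pi_i,\infty}$ and $c_i^S=\|\pi_i\|_{\pi_{i+1},\infty}$.

**THEOREM 2** Assume (2), (3) and $\|p_1\|_{\pi_1,\infty}<\infty$.

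(a) If $\nu_i=\phi_{i+1}$ for all $i$, then

$$\|p_{i+1}\|_{\phi_{i+1},\infty}\le\|p_1\|_{\pi_1,\infty}\prod_{k=1}^i(1-a_k). \tag{8}$$

(b) Suppose that $\nu_i=\pi_i$ and that $b_i^S$ and $c_i^S$ are finite for all $i$. Let $q$ be either of the sequences $p$ and $\phi$, and let $R_i=\|q_i\|_{\pi_i,\infty}$. Then

$$R_{i+1}\le(1+c_i^S)\big((1-a_i+b_i^S)R_i+b_i^S\big)+c_i^S. \tag{9}$$

If in addition $a_i\ge a>0$ and $b_i^S+c_i^S\to0$, then $R_i\to0$.

This is a variant of Holden's Theorem 2, with different minorising measures and without his supplement on point masses. The next section explains why the hypothesis is changed.

## 5. REMARKS ON THE DOEBLIN CONDITION

If $r_i(\cdot,x,h)\ge a_i\pi_i$ for all $x$ and $h$, averaging gives (3) with $\nu_i=\pi_i$. This is the condition satisfied by a Metropolis–Hastings step whose proposal dominates $a_i\pi_i$; see Holden (1998, Section 6). Theorem 1 can then be used without knowing $\phi_i$.

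In the relative supremum norm the choice of $\nu_i$ matters. Inequality (8) may fail under the conditions $s_i\ge a_i\phi_i$ and $\hat r_i\ge a_i\pi_i$ of Holden's Theorem 2.

To see this, take $\Omega=\{1,2,3\}$ with counting measure, and use no history, so that $s_i=\hat r_i=r_i$. Let $p_1=(.6,.2,.2)$ and $\pi_1=(.4,.4,.2)$, and let $\pi_i$ be uniform for $i\ge2$. For $i\ne2$, let $r_i$ be the identity and $a_i=0$. Let $a_2=.3$, and let $r_2(\cdot,x)$ be row $x$ of the doubly stochastic matrix

$$\begin{pmatrix}.12&.12&.76\\ .45&.45&.10\\ .43&.43&.14\end{pmatrix}.$$

Then (2) holds, and every row dominates both $a_2\phi_2=(.12,.12,.06)$ and $a_2\pi_2=(.1,.1,.1)$. But $p_3(\{3\})=.504$ and $\phi_3(\{3\})=.372$. For $i=2$ the left side of (8) is thus at least $11/31$, while the right side is $.35<11/31$.

## 6. PROOFS

**Proof of Theorem 1** Put $v_i(C,x)=s_i(C,x)-a_i\nu_i(C)$. By (3) this is a positive kernel. Since $v_im=s_im-a_im(\Omega)\nu_i$, it multiplies total mass by $1-a_i$, and it agrees with $s_i$ on measures of total mass zero.

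Let $(q,\rho)$ be one of the pairs of sequences $(p,\phi)$, $(\phi,\pi_\bullet)$ and $(p,\pi_\bullet)$, where $\pi_\bullet=(\pi_j)_{j\ge1}$. Put $e_0=q_1-\rho_1$ and $e_j=s_j\rho_j-\rho_{j+1}$ for $j\ge1$. All the $e_j$ have mass zero. As $q_{i+1}=s_iq_i$,

$$q_{i+1}-\rho_{i+1}=v_i(q_i-\rho_i)+e_i=\sum_{j=0}^i v_i\cdots v_{j+1}\,e_j\;\le\;\sum_{j=0}^i v_i\cdots v_{j+1}\,e_j^+ . \tag{10}$$

The right side is a positive measure, so its value on any set is at most its total mass. By (1), this says

$$\|q_{i+1}-\rho_{i+1}\|\le\sum_{j=0}^i\|e_j\|\prod_{k=j+1}^i(1-a_k).$$

Here $\|e_0\|\le1$, and $e_0=0$ for the second pair. For $j\ge1$ we have $e_j=0$ for the first pair, and $\|e_j\|\le b_j+c_j$ for the other two. The three pairs therefore give (4), (5) and, after adding $\|\pi_{i+1}-\pi\|$, (6).

If $a_j\ge a>0$, the right side of (5) is at most $\sum_{l=0}^{i-1}(1-a)^l(b_{i-l}+c_{i-l})$. The terms are bounded by $2(1-a)^l$, so the sum tends to zero by dominated convergence when $b_j+c_j\to0$. When $b_j+c_j\le d^j$, it is at most $\sum_{l=0}^{i-1}(1-a)^ld^{\,i-l}$. Each term is at most $\max\{d,1-a\}^i$, and for $d<1-a$ the sum equals $d\big((1-a)^i-d^i\big)/(1-a-d)$, which gives (7). □

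**Proof of Theorem 2** (a) The identity in (10) reads $p_{i+1}-\phi_{i+1}=v_i\cdots v_1(p_1-\phi_1)$, and now $v_k\phi_k=(1-a_k)\phi_{k+1}$. Apply the positive operator $v_i\cdots v_1$ to the inequalities $\pm(p_1-\phi_1)\le\|p_1\|_{\pi_1,\infty}\,\phi_1$. The result is (8).

(b) We have $R_1<\infty$. Suppose $R_i<\infty$. The first equality in (10) gives

$$\pm(q_{i+1}-\pi_{i+1})\le R_i\,v_i\pi_i+b_i^S\pi_i+c_i^S\pi_{i+1}.$$

Inserting $v_i\pi_i=s_i\pi_i-a_i\pi_i\le(1-a_i+b_i^S)\pi_i$ and $\pi_i\le(1+c_i^S)\pi_{i+1}$ yields (9). In particular every $R_i$ is finite.

Under the additional assumptions, $R_{i+1}\le(1-a/2)R_i+\varepsilon_i$ for all large $i$, where $\varepsilon_i\to0$. Hence $R_i$ is bounded and $\limsup R_i\le(1-a/2)\limsup R_i$, so $R_i\to0$. □

## References

Dobrushin, R. L. (1956) Central limit theorem for nonstationary Markov chains I. *Theory Probab. Appl.* **1**, 65–80.

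Doeblin, W. (1938) Exposé de la théorie des chaînes simples constantes de Markov à un nombre fini d'états. *Rev. Math. Union Interbalkanique* **2**, 77–105.

Golomozyĭ, V. V. (2014) An estimate of the stability for nonhomogeneous Markov chains under classical minorization condition. *Theory Probab. Math. Statist.* **88**, 35–49.

Holden, L. (1998) Adaptive chains. Preprint, Norwegian Computing Center.

Holden, L., Hauge, R. and Holden, M. (2009) Adaptive independent Metropolis–Hastings. *Ann. Appl. Probab.* **19**, 395–413.

Kartashov, N. V. (1996) *Strong Stable Markov Chains.* VSP, Utrecht.

Laitinen, P. and Vihola, M. (2024) An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

Mitrophanov, A. Yu. (2005) Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.* **42**, 1003–1014.

Nummelin, E. (1984) *General Irreducible Markov Chains and Non-Negative Operators.* Cambridge University Press.

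Roberts, G. O. and Rosenthal, J. S. (2007) Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **44**, 458–475.

Rudolf, D. and Schweizer, N. (2018) Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* **24**, 2610–2639.
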